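\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\oy}{\overline{y}}
\newcommand{\oq}{\overline{q}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Div}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the local turnpike property]{A short proof of the local turnpike property for two-dimensional Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zamorano's local exponential turnpike theorem for the two-dimensional Navier--Stokes equations with a time-dependent control acting on the whole domain. Suppose that the stationary state is small compared with the viscosity and that its tracking error is small. Then, for data close in $L^2$ to the stationary state and adjoint state, the optimality system has a solution which obeys the turnpike estimate at the rate of the linearized system. The proof rests on one energy estimate and on the contraction principle. It needs no Riccati operator, spectral theory or compactness.
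\end{abstract}

\maketitle

\section{Introduction}

We consider the tracking problem for the incompressible Navier--Stokes equations in a bounded planar domain, over a long time interval $(0,T)$. The question is whether the evolutionary optimality system has a solution which stays exponentially close to the stationary one, except near $t=0$ and $t=T$. This behavior is called the exponential \emph{turnpike property}.

A local answer is the main result of Zamorano \cite[Theorem 4.1]{Zam}, and our purpose is to prove it by elementary means, see Theorem \ref{main} in Section 4. We keep its smallness assumptions: the viscosity dominates the stationary state, the stationary tracking error is small, and the initial and terminal data are close in $L^2$ to the stationary pair. We recover the whole conclusion, including the fact that the exponent is the stabilizing rate of the linearized optimality system. A further hypothesis of \cite{Zam}, that the initial deviation belongs to a spectral subspace of the Oseen operator, is not needed. As in that theorem, the control acts on the whole domain and the assertion concerns a solution of the optimality system.

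The turnpike property was established by Porretta and Zuazua for linear problems \cite{PZ13} and for semilinear heat equations \cite{PZ16}; see \cite{TZ} for a survey. The proof in \cite{Zam} adapts their method. It combines second order conditions, a stabilization theorem for the Oseen equation and the linear theory of \cite{PZ13} to get the exponential convergence of the Riccati operators. These operators decouple the system, and a regularity argument and a compactness fixed point theorem finish the proof. Riccati theory is also the basis of the theorem of Tr\'elat, Zhang and Zuazua in Hilbert spaces \cite{TZZ}, and of the local step in the recent work of Tr\'elat, Zeng and Zhang on the Burgers equation \cite{TZeZ}. For mean field games there are proofs by a Lyapunov functional and a Leray--Schauder argument, see \cite{GKM} and its references.

The work closest to ours is that of Gr\"une, Schaller and Schiela \cite{GSS19,GSS21}, and we follow its general plan: invert the linearized system uniformly in $T$, then perturb. There the uniform bound is deduced from stabilizability and detectability. It is carried over to exponentially weighted spaces for sufficiently small rates, and an implicit function theorem is applied to semilinear parabolic equations with $H^1$ data. For the theorem of \cite{Zam} one must also treat the convective term with $L^2$ data, and reach the exact linear rate.

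Two observations keep our proof short. First, if the state equation is tested with the state and the adjoint equation with the adjoint state, the principal coupling terms cancel. Under the hypotheses of \cite{Zam}, the linearized optimality system is therefore coercive as a whole, and it can be estimated like a single Stokes equation. Second, a source which vanishes on $[k,T-k]$ produces a solution of the homogeneous system on that interval. Cutting the source along these nested intervals transfers the linear rate to the nonlinear system, with no loss and no decoupling.

The ingredients have precedents. The cancellation is used for the heat equation by Langer, Steinbach, Tr\"oltzsch and Yang \cite{LSTY}, in the analysis of space-time finite elements. The exponential change of unknown in Lemma \ref{coercive} is the scaling device of \cite{GSS19}. Nested intervals appear in the bootstrap argument of \cite{EGPZ}, and our last step is a two-point version of the classical Lyapunov--Perron iteration. The exponent $4/3$ is familiar from the study of the adjoint Navier--Stokes equation \cite{HK}.

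Section 2 fixes the notation and contains the energy estimate. Section 3 recalls the two control problems and their optimality systems. In Section 4 we prove the theorem and compare its hypotheses with those of \cite{Zam}.

\section{Mathematical setting}

Let $\Om\subset\R^2$ be a bounded domain with $C^2$ boundary. Put
$V=\{v\in (H^1_0(\Om))^2:\Div v=0\}$ and let $H$ be the closure of $V$ in $(L^2(\Om))^2$, so that $V\subset H\subset V'$. For fields with any number of components, $(\cdot,\cdot)$ and $\|\cdot\|$ are the scalar product and the norm of $L^2(\Om)$, and $\|v\|_V=\|\nabla v\|$. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for duality pairings.

Let $\lambda>0$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Om$. The inequalities of Poincar\'e and Ladyzhenskaya \cite[Chapter III, Lemma 3.3]{Tem}, applied to $|v|$, read
\begin{equation}\label{PL}
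\lambda\|v\|^2\le\|v\|_V^2,\qquad \|v\|_{L^4(\Om)}^4\le 2\|v\|^2\|v\|_V^2,\qquad v\in (H_0^1(\Om))^m.
\end{equation}
By integration by parts and H\"older's inequality, the form $b(u,v,h)=\int_\Om (u\cdot\nabla)v\cdot h\,dx$ satisfies, for $u,v,h\in V$,
\begin{equation}\label{b}
b(u,v,h)=-b(u,h,v),\qquad |b(u,v,h)|\le\sqrt{2/\lambda}\,\|u\|_V\|v\|_V\|h\|_V.
\end{equation}

\subsection{Classical facts}

Let $I=[t_0,t_1]$ and $W(I)=\{v\in L^2(I;V):v'\in L^2(I;V')\}$. Define $A:V\to V'$ by $\langle Av,h\rangle=(\nabla v,\nabla h)$. We use three textbook results.

\begin{enumerate}
\item[(a)] $W(I)$ is continuously embedded in $C(I;H)$, and $\frac{d}{dt}(u,v)=\langle u',v\rangle+\langle v',u\rangle$ for $u,v\in W(I)$ \cite[Chapter III, \S1]{Tem}.
\item[(b)] For $g\in L^2(I;V')$ and $v_0\in H$, the Stokes problem $v'+Av=g$, $v(t_0)=v_0$, has a solution in $W(I)$ \cite[Chapter III, Theorem 1.1]{Tem}.
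\item[(c)] (Method of continuity.) Let $\mathcal T_0,\mathcal T_1$ be bounded linear maps between two Banach spaces, and $\mathcal T_\theta=(1-\theta)\mathcal T_0+\theta\mathcal T_1$. If $\|x\|\le C\|\mathcal T_\theta x\|$ for all $x$ and all $\theta\in[0,1]$, and $\mathcal T_0$ is onto, then $\mathcal T_1$ is onto \cite[Theorem 5.2]{GT}.
\end{enumerate}

\subsection{Coercive forward-backward systems}

Our unknowns are pairs $w=(z,\varphi)$ in the energy space
\[
E(I)=C(I;H^{\times2})\cap L^2(I;V^{\times2}),\qquad
\|w\|_{E(I)}^2=\max_{t\in I}\|w(t)\|^2+\int_I\|w\|_V^2\,dt,
\]
where $H^{\times2}=H\times H$ and $V^{\times2}=V\times V$. The sources belong to $F(I)=(L^{4/3}(\Om\times I))^4$. Integrating \eqref{PL} in time gives
\begin{equation}\label{L4}
\|w\|_{L^4(\Om\times I)}\le\|w\|_{E(I)}.
\end{equation}
Put $\Sigma(z,\varphi)=(z,-\varphi)$. Given a linear operator $L:V^{\times2}\to(V^{\times2})'$, we consider
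\begin{equation}\label{FB}
\Sigma w'+Lw=f\quad\text{in }(t_0,t_1),\qquad (z(t_0),\varphi(t_1))=\xi,
\end{equation}
where the equation holds in the sense of distributions with values in $(V^{\times2})'$.

\begin{lem}\label{energy}
Suppose that $L$ has norm at most $\Lambda$ and that $\langle Lw,w\rangle\ge\kappa\|w\|_V^2$, with $\kappa>0$. For all $\xi\in H^{\times2}$ and $f\in F(I)$, problem \eqref{FB} has a unique solution $w\in E(I)$, and
\begin{equation}\label{est}
\|w\|_{E(I)}\le C_1\big(\|\xi\|+\|f\|_{F(I)}\big).
\end{equation}
The constant $C_1$ depends only on $\kappa$ and $\Lambda$, and not on $I$.
\end{lem}

\begin{proof}
Let $w\in W(I)\times W(I)$, and define $f=(f_1,f_2)$ and $\xi$ by \eqref{FB}. By (a),
\begin{equation}\label{id}
\begin{aligned}
\|z(t)\|^2&=\|z(t_0)\|^2+2\int_{t_0}^t\langle f-Lw,(z,0)\rangle\,ds,\\
\|\varphi(t)\|^2&=\|\varphi(t_1)\|^2+2\int_t^{t_1}\langle f-Lw,(0,\varphi)\rangle\,ds.
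\end{aligned}
\end{equation}
Set $S=\|\xi\|^2+2\int_I(|\langle f_1,z\rangle|+|\langle f_2,\varphi\rangle|)\,dt$. Adding the first identity at $t=t_1$ to the second at $t=t_0$, we find
\begin{equation}\label{diss}
\|z(t_1)\|^2+\|\varphi(t_0)\|^2+2\kappa\int_I\|w\|_V^2\,dt\le S.
\end{equation}
Adding them at the same time $t$, we find $\|w(t)\|^2\le S+2\Lambda\int_I\|w\|_V^2\,dt$. Hence
\begin{equation}\label{apriori}
\|w\|_{E(I)}^2\le\Big(1+\frac{2\Lambda+1}{2\kappa}\Big)S.
\end{equation}
This proves uniqueness, because a solution in $E(I)$ with $f=0$ lies in $W(I)\times W(I)$.

For existence, let $L_\theta w=(1-\theta)(Az,A\varphi)+\theta Lw$ and
\[
\mathcal T_\theta w=\big(\Sigma w'+L_\theta w,\ (z(t_0),\varphi(t_1))\big),
\]
which maps $W(I)\times W(I)$ into $L^2(I;(V^{\times2})')\times H^{\times2}$. The operators $L_\theta$ are bounded and coercive uniformly in $\theta\in[0,1]$, and $S\le\|\xi\|^2+2\|f\|_{L^2(I;(V^{\times2})')}\|w\|_{E(I)}$. So \eqref{apriori}, applied to $L_\theta$, bounds $\|w\|_{E(I)}$ by a fixed multiple of the norm of $\mathcal T_\theta w$. The equation then bounds $w'$ in the same way. The map $\mathcal T_0$ is onto by (b), used once forward and once backward in time. By (c), $\mathcal T_1$ is onto.

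In particular \eqref{FB} is solvable for $f\in (L^2(\Om\times I))^4$. For such $f$, H\"older's inequality and \eqref{L4} give $S\le\|\xi\|^2+2\|f\|_{F(I)}\|w\|_{E(I)}$, so \eqref{apriori} implies \eqref{est}. These sources are dense in $F(I)$, and the general case follows by passing to the limit in $E(I)$.
\end{proof}

\section{Optimal control problems and optimality systems}

We fix a viscosity $\mu>0$ and a target $x^d\in(L^2(\Om))^2$. All velocity fields and adjoint states in the equations below are divergence free and vanish on $\partial\Om$. The control problems serve only as motivation, since the theorem is a statement about the systems \eqref{OS} and \eqref{SS}.

\subsection{Evolutionary problem}

One minimizes
\[
J^T(u)=\frac12\int_0^T\big(\|y(t)-x^d\|^2+\|u(t)\|^2\big)\,dt+(q_0,y(T)),
\]
where $y$ is the Navier--Stokes flow with force $u$ and initial velocity $y_0\in H$. The first order conditions (see \cite{AT,Zam}) are $u=-q$ and, in $\Om\times(0,T)$,
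\begin{equation}\label{OS}
\left\{\begin{aligned}
y_t-\mu\Delta y+(y\cdot\nabla)y+\nabla p&=-q,& y(0)&=y_0,\\
-q_t-\mu\Delta q-(y\cdot\nabla)q+(\nabla y)^{\top}q+\nabla\pi&=y-x^d,& q(T)&=q_0.
\end{aligned}\right.
\end{equation}
A solution of \eqref{OS} is a pair $(y,q)\in E([0,T])$ which takes the prescribed values and satisfies the equations as $V'$-valued distributions. The pressures are recovered in the usual way \cite{Tem}. If $q_0$ is only in $(L^2(\Om))^2$, the terminal condition refers to its orthogonal projection onto $H$, which is all that $J^T$ depends on.

\subsection{Stationary problem}

One minimizes $\frac12\|y-x^d\|^2+\frac12\|u\|^2$ among the steady flows $y$ with force $u$. The first order conditions (see \cite{DlR,Zam}) are $\overline u=-\oq$ and, in $\Om$,
\begin{equation}\label{SS}
\left\{\begin{aligned}
-\mu\Delta\oy+(\oy\cdot\nabla)\oy+\nabla\overline p&=-\oq,\\
-\mu\Delta\oq-(\oy\cdot\nabla)\oq+(\nabla\oy)^{\top}\oq+\nabla\overline\pi&=\oy-x^d.
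\end{aligned}\right.
\end{equation}
From now on $(\oy,\oq)\in V\times V$ is any weak solution of \eqref{SS}. As in \cite{Zam}, let
\[
\cM(\oy)=\sup_{0\neq v\in V}\frac{|b(v,v,\oy)|}{\|v\|_V^2}.
\]
Our smallness assumptions are
\begin{equation}\label{H}
\delta:=\mu-\cM(\oy)>0,\qquad \sqrt2\,\|\oy-x^d\|<\lambda\delta^2.
\end{equation}

\section{Turnpike property with time-dependent control}

Define the Oseen operator $\cA:V\to V'$ and the symmetric operator $K:V\to V'$ by
\begin{align*}
\langle\cA v,h\rangle&=\mu(\nabla v,\nabla h)+b(\oy,v,h)+b(v,\oy,h),\\
\langle Kv,h\rangle&=b(v,h,\oq)+b(h,v,\oq).
\end{align*}
Write $y=\oy+z$, $q=\oq+\varphi$ and $w=(z,\varphi)$. Subtracting \eqref{SS}, we see that \eqref{OS} is equivalent to
\begin{equation}\label{NL}
\Sigma w'+Lw=N(w,w),\qquad (z(0),\varphi(T))=\xi:=(y_0-\oy,\,q_0-\oq),
\end{equation}
where
\begin{align*}
Lw&=\big(\cA z+\varphi,\ \cA^*\varphi-z+Kz\big),\\
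N(w,\tilde w)&=\big(-(z\cdot\nabla)\tilde z,\ (z\cdot\nabla)\tilde\varphi-(\nabla\tilde z)^{\top}\varphi\big).
\end{align*}
The operator $L$ is bounded by \eqref{b}. The map $N$ is bilinear, and $|N(w,\tilde w)|\le2|w||\nabla\tilde w|$ pointwise. Since $\frac34=\frac14+\frac12$, H\"older's inequality and \eqref{L4} give, on every interval $I$,
\begin{equation}\label{N}
\|N(w,\tilde w)\|_{F(I)}\le2\|w\|_{E(I)}\|\tilde w\|_{E(I)}.
\end{equation}

The linearized optimality system is
\begin{equation}\label{LIN}
\Sigma w'+Lw=0.
\end{equation}
We call $\gamma>0$ a \emph{stabilizing rate} of \eqref{LIN} if there is a constant $C_\gamma$ such that, for every $T>0$, every solution $w\in E([0,T])$ satisfies
\begin{equation}\label{rate}
\|w(t)\|\le C_\gamma\|(z(0),\varphi(T))\|\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad 0\le t\le T.
\end{equation}

\begin{lem}\label{coercive}
Assume \eqref{H} and put $\kappa=\delta-\sqrt2\,\|\oy-x^d\|/(\lambda\delta)>0$. Then $\langle Lw,w\rangle\ge\kappa\|w\|_V^2$, and every $\gamma\in(0,\kappa\lambda)$ is a stabilizing rate.
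\end{lem}

\begin{proof}
By \eqref{b}, $\langle\cA v,v\rangle=\mu\|v\|_V^2-b(v,v,\oy)\ge\delta\|v\|_V^2$. The second equation of \eqref{SS} is $\cA^*\oq=\oy-x^d$, and testing it with $\oq$ gives $\|\oq\|_V\le\|\oy-x^d\|/(\delta\sqrt\lambda)$. In $\langle Lw,w\rangle$ the terms $(\varphi,z)$ and $-(z,\varphi)$ cancel, so that
\begin{align*}
\langle Lw,w\rangle&=\langle\cA z,z\rangle+\langle\cA\varphi,\varphi\rangle+\langle Kz,\varphi\rangle\\
&\ge\delta\|w\|_V^2-2\sqrt{2/\lambda}\,\|\oq\|_V\|z\|_V\|\varphi\|_V\ge\kappa\|w\|_V^2.
\end{align*}

Let $0<\gamma<\kappa\lambda$. The operators $L\pm\gamma\Sigma$ are bounded, and coercive with constant $\kappa-\gamma/\lambda$. By Lemma \ref{energy}, a solution of \eqref{LIN} is the sum of the solutions $w_1$ and $w_2$ with data $(z(0),0)$ and $(0,\varphi(T))$. The functions $e^{\gamma t}w_1$ and $e^{\gamma(T-t)}w_2$ have these same data. They solve \eqref{LIN} with $L$ replaced by $L-\gamma\Sigma$ and $L+\gamma\Sigma$, respectively. Applying \eqref{est} to them gives \eqref{rate}.
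\end{proof}

Thus stabilizing rates exist. In what follows $\gamma$ is any one of them, possibly larger than $\kappa\lambda$. For the integers $n$ with $0\le n<T/2$ we put $I_n=[n,T-n]$, and we equip $E([0,T])$ with the equivalent norm
\[
\|w\|_\gamma=\max_n\, e^{\gamma n}\|w\|_{E(I_n)}.
\]

\begin{lem}\label{source}
Assume \eqref{H} and let $\gamma$ be a stabilizing rate. There is a constant $C_2$, independent of $T$, such that the solution of \eqref{FB} on $[0,T]$ satisfies
\[
\|w\|_\gamma\le C_2\Big(\|\xi\|+\sum_{0\le k<T/2}e^{\gamma k}\|f\|_{F(I_k)}\Big).
\]
\end{lem}

\begin{proof}
Suppose first that $v$ solves \eqref{LIN} on $I_k$, and let $n\ge k$. Inequality \eqref{rate}, translated to $I_k$, bounds the values of $v$ at the endpoints of $I_n$. Then \eqref{est} on $I_n$ gives
\begin{equation}\label{inner}
\|v\|_{E(I_n)}\le c\,e^{-\gamma(n-k)}\|v\|_{E(I_k)},\qquad c=4C_1C_\gamma.
\end{equation}

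Now fix $n$ and write $w=v+v_0+\dots+v_n$, where each term solves \eqref{FB} on $[0,T]$. The term $v$ has data $\xi$ and no source. The term $v_k$ has zero data, and its source is $f\mathbf 1_{I_k\setminus I_{k+1}}$ if $k<n$ and $f\mathbf 1_{I_n}$ if $k=n$. By \eqref{est},
\[
\|v\|_{E(I_0)}\le C_1\|\xi\|,\qquad \|v_k\|_{E(I_0)}\le C_1\|f\|_{F(I_k)}.
\]
Moreover $v$ solves \eqref{LIN} on $I_0$, and $v_k$ solves \eqref{LIN} on $I_{k+1}$ when $k<n$. So \eqref{inner} yields
\[
\|w\|_{E(I_n)}\le cC_1e^{-\gamma n}\|\xi\|+cC_1\sum_{k<n}e^{-\gamma(n-k-1)}\|f\|_{F(I_k)}+C_1\|f\|_{F(I_n)}.
\]
Multiplying by $e^{\gamma n}$ proves the lemma with $C_2=C_1\max\{1,ce^\gamma\}$.
\end{proof}

We come to the main result.

\begin{thm}\label{main}
Let $(\oy,\oq)\in V\times V$ be a solution of \eqref{SS} satisfying \eqref{H}, and let $\gamma$ be any stabilizing rate of the linearized system \eqref{LIN}. There are constants $\epsilon,C>0$ with the following property. For every $T>0$ and all $y_0\in H$, $q_0\in(L^2(\Om))^2$ such that
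\[
d:=\|y_0-\oy\|+\|q_0-\oq\|\le\epsilon,
\]
the optimality system \eqref{OS} has a solution $(y^T,q^T)$ for which
\begin{equation}\label{turnpike}
\|y^T(t)-\oy\|+\|q^T(t)-\oq\|\le Cd\,\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad 0\le t\le T.
\end{equation}
\end{thm}

\begin{proof}
Projecting $q_0$ onto $H$ does not increase $d$, so we may assume that $\xi\in H^{\times2}$ in \eqref{NL}. Clearly $\|\xi\|\le d$. For $w\in E([0,T])$, let $\Phi(w)$ be the solution of \eqref{FB} with data $\xi$ and source $N(w,w)$. By \eqref{N},
\[
e^{\gamma k}\|N(w,\tilde w)\|_{F(I_k)}\le2e^{-\gamma k}\|w\|_\gamma\|\tilde w\|_\gamma.
\]
Put $C_3=2C_2/(1-e^{-\gamma})$. Lemma \ref{source} and the bilinearity of $N$ give
\begin{align*}
\|\Phi(w)\|_\gamma&\le C_2d+C_3\|w\|_\gamma^2,\\
\|\Phi(w)-\Phi(\tilde w)\|_\gamma&\le C_3\big(\|w\|_\gamma+\|\tilde w\|_\gamma\big)\|w-\tilde w\|_\gamma.
\end{align*}
Take $\epsilon=1/(8C_2C_3)$. Then $\Phi$ maps the closed ball $\{\|w\|_\gamma\le2C_2d\}$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $w$ solves \eqref{NL}, so $(y^T,q^T)=(\oy,\oq)+w$ solves \eqref{OS}.

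Every $t\in[0,T]$ belongs to some $I_n$ with $n\ge\min\{t,T-t\}-1$. Therefore
\[
\|w(t)\|\le2C_2d\,e^{\gamma}e^{-\gamma\min\{t,T-t\}},
\]
and \eqref{turnpike} holds with $C=2\sqrt2\,C_2e^\gamma$.
\end{proof}

Theorem \ref{main} contains \cite[Theorem 4.1]{Zam}. Indeed, that theorem assumes $\mu>\cM(\oy)$ and that $\|\oy-x^d\|_V$ is sufficiently small, which gives \eqref{H}, and its exponent is that of the linear turnpike estimate. The two remarks below are not needed for the proof. They show that this comparison does not depend on how the words ``sufficiently small'' and ``stabilizing rate'' are read.

\begin{rem}
The threshold for the tracking error can be chosen in terms of $\mu$ and $\Om$ alone. Namely, \eqref{H} holds as soon as
\begin{equation}\label{H2}
\mu>\cM(\oy),\qquad \|\oy-x^d\|\le\tfrac16\lambda\mu^2\min\{1,\lambda\mu\}.
\end{equation}
To see this, put $r=\oy-x^d$, $s=\lambda\mu$, $\alpha=\mu(\nabla\oy,\nabla\oq)$ and $\beta=b(\oy,\oy,\oq)$. Testing both equations of \eqref{SS} with $\oy$ and with $\oq$, we get
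\[
\mu\|\oy\|_V^2=-(\oq,\oy),\quad \alpha+\beta=-\|\oq\|^2,\quad \alpha+2\beta=(r,\oy),\quad\langle\cA\oq,\oq\rangle=(r,\oq).
\]
The first identity gives $s\|\oy\|\le\mu\sqrt\lambda\,\|\oy\|_V\le\|\oq\|$. The next two give
\[
\langle\cA\oy,\oq\rangle+\langle\cA\oq,\oy\rangle=2\alpha+\beta=-3\|\oq\|^2-(r,\oy).
\]
Since $\mu>\cM(\oy)$, it follows that
\begin{align*}
0\le\langle\cA(s\oy+\oq),s\oy+\oq\rangle&=-s^2(\oq,\oy)-3s\|\oq\|^2+(r,\oq-s\oy)\\
&\le2\|\oq\|\big(\|r\|-s\|\oq\|\big).
\end{align*}
Thus $\|\oq\|\le\|r\|/s$, and $\cM(\oy)\le\sqrt{2/\lambda}\,\|\oy\|_V\le\sqrt2\,\|r\|/s^2$. Under \eqref{H2} we obtain $\delta>\mu/2$ and $\sqrt2\,\|r\|<\lambda\mu^2/4$, which imply \eqref{H}.
\end{rem}

\begin{rem}
In \cite{Zam}, $\gamma$ also denotes the decay rate of the infinite horizon closed loop. This means that for every $\eta\in H$ there is a solution $\hat w=(\hat z,\hat\varphi)$ of \eqref{LIN} on $[0,\infty)$ with
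\[
\hat z(0)=\eta,\qquad\|\hat w(t)\|\le C_0\|\eta\|e^{-\gamma t}.
\]
Under \eqref{H}, any such $\gamma$ satisfies \eqref{rate}, so Theorem \ref{main} applies to it. By linearity it suffices to check this for solutions $w$ of \eqref{LIN} with $\varphi(T)=0$ or $z(0)=0$.

If $\varphi(T)=0$, take $\eta=z(0)$. Then $w-\hat w$ has data $(0,-\hat\varphi(T))$, and \eqref{est} gives $\|w(t)\|\le C_0(1+C_1)\|z(0)\|e^{-\gamma t}$.

If $z(0)=0$, fix $\tau\in(0,T)$ and let $\Lambda$ be the norm of $L$. By \eqref{id} and \eqref{diss} on $[0,\tau]$,
\[
\|z(\tau)\|^2\le2\Lambda\int_0^\tau\|w\|_V^2\,dt\le\frac\Lambda\kappa\big(\|\varphi(\tau)\|^2-\|z(\tau)\|^2\big).
\]
Hence $\|z(\tau)\|\le\rho\|\varphi(\tau)\|$ with $\rho=(1+\kappa/\Lambda)^{-1/2}<1$. Let $\hat w$ be the decaying solution with $\eta=\varphi(\tau)$, translated so that it starts at time $\tau$. Using \eqref{diss} on $[\tau,t_1]$ and letting $t_1\to\infty$, we get $\|\hat\varphi(\tau)\|\le\|\varphi(\tau)\|$. By (a),
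\[
\frac d{dt}(z,\hat\varphi)=\langle K\hat z,z\rangle-(w,\hat w).
\]
The right side is symmetric in $w$ and $\hat w$, so $(\varphi,\hat z)-(z,\hat\varphi)$ is constant on $[\tau,T]$. Comparing its values at $\tau$ and $T$, we find
\[
(1-\rho)\|\varphi(\tau)\|^2\le\|w(T)\|\|\hat w(T)\|\le C_0C_1\|\varphi(T)\|\|\varphi(\tau)\|e^{-\gamma(T-\tau)}.
\]
Together with $\|z(\tau)\|\le\|\varphi(\tau)\|$, this proves \eqref{rate}.
\end{rem}

\end{document}
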